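# The dynamics of colouring large random graphs by backtracking: colour preferences and bounded-horizon pruning cannot raise the Greedy-List threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Greedy-List backtracking procedure for 3-colouring random graphs with $N$ vertices and average degree $c$. Its first descent is known to succeed with positive probability when $c<c_L\simeq3.847$. We prove that for every $c_L<c\le5$, with high probability, the graph is either uncolourable or makes the search visit at least $2^{\omega N}$ nodes. The colours may be tried in any order based on the lists. The splitting vertex must be drawn afresh at each node, from the lists alone, and within constant factors of uniformly among the 2-colour vertices. The bound survives an oracle that solves the problem exactly within any fixed distance of the coloured vertices. The constant $\omega>0$ does not depend on $c$, so the exponent of the symmetric algorithm jumps at $c_L$. Independent restarts also take exponential time.

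## 1. Introduction

Three-colouring is NP-complete, yet simple search procedures colour many random graphs in linear time. It is natural to ask where this ability ends. The usual ensemble is $G(N,p)$ with $p=c/N$. With high probability (w.h.p.) as $N\to\infty$, such a graph is 3-colourable for $c<4.03$ [3] and uncolourable for $c>4.99$ [4]. Statistical mechanics places the transition at $c_3\simeq4.69$ [5].

The Greedy-List heuristic, 3-GL, always colours a random vertex among those with fewest available colours. Achlioptas and Molloy [2] showed that it succeeds with probability bounded away from zero for $c<c_L$ and fails w.h.p. for $c>c_L$. Here $c_L\simeq3.847$ is the root larger than 1 of
$$c-\ln c=5/2 .$$
Ein-Dor and Monasson [1] added backtracking and calculated the growth exponent of the search tree in the uncolourable phase. Rigorous results in that phase are given in [6, 7]. Two questions were left open in [1]. One is the cost of the search for $c_L<c<c_3$, which was expected to be exponential. The other is whether anything is gained by breaking the symmetry between the colours.

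Failure of the first descent does not by itself make the search slow, since backtracking might repair each error quickly. For satisfiability, Cocco and Monasson [8] argued that the search enters an unsatisfiable subproblem and must refute it. Achlioptas, Beame and Molloy [9] proved this, using resolution lower bounds, at densities some way above the point where the first descent fails. For colouring, Jia and Moore [10] proved that the search is exponential with positive probability when $1<c<c_L$, because a triangle of vertices with the same two colours can go unnoticed. A test of the 2-colour vertices would find such a triangle at once. We know of no earlier exponential lower bound for this algorithm that holds w.h.p. in the colourable phase.

The purpose of this paper is to prove such a bound for every $c_L<c\le5$. It holds for any list-based order of the colours, provided the splitting vertex is chosen at random and nearly uniformly. It also holds when the search is pruned by an exact test on any fixed neighbourhood of the coloured vertices. Thus none of these devices, alone or combined, extends the subexponential regime beyond $c_L$.

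We do not locate the point at which the first descent becomes uncolourable. We study instead the branch that eventually leads to a solution. This branch must reject linearly many first choices, which forces many vertices to be frozen. Frozen vertices then create contradictions beyond the reach of the pruning test. The idea of an unnoticed contradiction comes from [10], the view of the search tree as a branching process from [8, 1], and the use of large implication sets from work on random 2-SAT [11].

Section 2 describes the algorithm, states the result and analyses single branches. Section 3 treats backtracking. Section 4 discusses the limits of the result.

## 2. Description of the Colouring Algorithm

### 2.1. Operation of the algorithm with backtracking and pruning

Each uncoloured vertex carries the list of colours not used by its coloured neighbours. Let $N_j=n_jN$ be the number of vertices with $j$ colours in their list. The *depth* $T=tN$ is the number of coloured vertices, and a *step* colours one vertex.

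- **Forced steps.** A vertex with one colour receives that colour. An empty list is a contradiction. The order of these steps does not affect their outcome. For the analysis, we always serve a colour that is most frequent among the 1-colour lists.
- **Splits.** A partial colouring in which every list has at least two colours is a *node*. The heuristic chooses a 2-colour vertex and an order of its colours. If $N_2=0$ it chooses a 3-colour vertex instead (a three-way split). Each colour, followed by the forced steps, gives a child.
- **Pruning with horizon $r$.** A node is discarded if it does not extend to a proper colouring of the subgraph induced by the vertices within distance $r$ of the coloured ones. This test costs nothing. For $r=0$ there is no pruning. For $r=1$ the test solves the 2-SAT problem on the 2-colour vertices.
- **Backtracking and termination.** Children are explored depth first, until a proper colouring is found or the tree is exhausted. The number of nodes visited is $Q$.

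The *complete tree* is the tree obtained without pruning or early termination.

### 2.2. Breaking colour symmetry: list heuristics

Fix $0<\kappa\le1$. A *$\kappa$-list heuristic* satisfies two conditions.

1. It uses fresh randomness at each node. The law of its choice depends only on the colours and lists at the nodes of the current branch.
2. When $N_2>0$, it chooses each 2-colour vertex with probability between $\kappa/N_2$ and $1/(\kappa N_2)$.

Nothing more is assumed about the order of the colours. The symmetric rule of [1] has $\kappa=1$. So does the rule that picks a uniform 2-colour vertex and tries Red first whenever it is available.

**Theorem.** *For every $\kappa\in(0,1]$ and every integer $r\ge0$ there is $\omega>0$ with the following property. For each $c\in(c_L,5]$ there is $a>0$ such that, for any $\kappa$-list heuristic with pruning of horizon $r$, the graph $G=G(N,c/N)$ is w.h.p. either not 3-colourable or satisfies*
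$$\mathbb P\big(Q<2^{\omega N}\mid G\big)\le e^{-aN}.$$

For $c_L<c<4.03$ the second alternative holds w.h.p., by [3]. On such a graph, any schedule of independent restarts needs at least $\min\{2^{\omega N},e^{aN/2}\}$ nodes, except with probability $e^{-aN/2}$.

For the symmetric rule and $c<c_L$, we have $Q\le N$ with probability bounded away from zero [2]. Hence its exponent
$$\sup\{w\ge0:\ \mathbb P(Q\ge2^{wN})\to1\}$$
is zero below $c_L$ and at least $\omega$ throughout $(c_L,4.03)$.

### 2.3. Analysis of a single branch

From now on $c_L<c\le5$, and
$$\xi=\kappa^2e^{-5}/100 .$$
An event is *negligible* if its probability is $e^{-\Omega(N)}$. We omit integer parts.

We use finitely many instances of the following standard properties, which hold w.h.p. by first-moment calculations [12]. Their constants can be taken independent of $c\le5$.

- **(G1)** For all $R$ and $\delta>0$ there is $\delta'>0$ such that any $\delta'N$ vertices have at most $\delta N$ vertices within distance $R$, themselves included.
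- **(G2)** For each $R$, the ball of radius $R$ induces a tree around all but $o(N)$ vertices.
- **(G3)** For each $\delta>0$ there is $\delta'>0$ such that any $s\le\delta'N$ vertices span at most $(1+\delta)s$ edges.

These properties are assumed in deterministic arguments. Probabilities are estimated without conditioning on them.

We also use two concentration bounds [13].

- **(C1)** For a martingale with $O(N)$ increments of uniformly bounded conditional exponential moments, a deviation of $\delta N$ at any time is negligible.
- **(C2)** If changing one edge changes a function of $G(n,p)$, $n\le N$, by at most $C$, then a deviation $u$ from its mean has probability at most $2\exp[-u^2/(10C^2N+2Cu/3)]$.

An *address* is a sequence in $\{1,2,3\}^N$ that says which child to take at successive nodes of the complete tree. At a two-way split, 3 is read as 2. Taking a child other than the first is a *deviation*.

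Along the branch with a fixed address, only edges at coloured vertices are examined. Given the history, the edges between uncoloured vertices are therefore independent with probability $p$. This is the R-property of [1].

Let $m_lN$ be the number of 2-colour lists that lack colour $l$. Define a symmetric matrix $M$ by $M_{ii}=0$ and $M_{ij}=c\,m_l$ for $\{i,j,l\}=\{1,2,3\}$. A step that uses colour $i$ creates on average $M_{ij}+O(1/N)$ lists equal to $\{j\}$. The largest eigenvalue $\rho$ of $M$ satisfies
$$\rho\ge\tfrac13\sum_{i,j}M_{ij}=\tfrac23\,c\,n_2. \tag{1}$$

**Lemma 1.** *Fix $\eta>0$ and an address. Outside an event that is negligible uniformly in the address, every contradiction-free stage with $t\le0.4$ satisfies*
$$n_1\le\eta,\qquad n_3\le e^{-ct}+\eta,\qquad \rho\le1+\eta .$$

*Proof.* We discard negligible events without further mention. The bound on $n_3$ follows from (C1), since $N_3(1-p)^{-T}$ is a supermartingale. Each step changes the list populations by at most one plus a variable dominated by $\mathrm{Bin}(N,p)$. So for fixed $\delta$, the densities change by at most $7\delta$ over any $\delta N$ steps.

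Suppose $n_1>\delta$ at some stage. Then $n_1\ge\delta/2$ during the preceding $\delta N/14$ steps. Each of these steps produces a contradiction with conditional probability at least $1-(1-p)^{\delta N/6-1}$, which is bounded away from zero. Surviving them all is negligible. Thus $n_1\le\delta$, for any fixed $\delta>0$.

Now take $\varepsilon$ much smaller than $\eta\kappa$, and suppose $\rho>1+\eta$ at some stage. Let $y\ge0$ be a corresponding eigenvector, with largest entry $y_1=1$ after relabelling. Since $1<\rho=c(m_3y_2+m_2y_3)$, we may assume that $m_3y_2>1/10$. Both $m_3$ and $y_2$ then exceed $1/10$.

Consider the preceding $\varepsilon N$ steps, which exist because initially $m_3=0$. Let $\theta_j$ be the fraction of them that use colour $j$, and let $\phi_j\le\theta_j$ be the fraction that use $j$ at a split. During these steps $M$ varies by $O(\varepsilon)$, and we may assume $n_1\le\varepsilon^2$. Balancing the creation and removal of 1-colour lists with (C1) gives
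$$\theta=M\theta+\phi+O(\varepsilon). \tag{2}$$
Taking the scalar product with $y$ gives $\theta_1+\theta_2=O(\varepsilon/\eta)$.

Throughout these steps $m_3\ge1/20$. Each split therefore chooses a vertex with list $\{1,2\}$ with probability at least $\kappa/20$. By (C1),
$$\phi_1+\phi_2\ge\tfrac{\kappa}{20}(\phi_1+\phi_2+\phi_3)-\varepsilon .$$
Hence $\phi_3=O(\varepsilon/\eta\kappa)$. The third coordinate of (2) gives the same bound for $\theta_3$. This contradicts $\theta_1+\theta_2+\theta_3=1$. ∎

Near the root we can control all branches at once. Call a 2-colour vertex *remote* if its ball of radius $2r+2$ in the uncoloured graph is a tree containing no other 2-colour vertex.

If a node passes the pruning test and splits on a remote vertex, both children pass. No step is forced. The uncoloured vertices examined by the test consist of a tree around the chosen vertex and a part, not adjacent to this tree, that was already examined at the parent.

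**Lemma 2.** *There is $t_0\in(0,0.01]$, depending only on $\kappa$ and $r$, such that for each $\varepsilon>0$ the following holds outside a negligible event. Every node of the complete tree with $\varepsilon\le t\le0.01$ has $N_2>T/10$. If also $t\le t_0$, all but $\xi N_2$ of its 2-colour vertices are remote.*

*Proof.* Fix an address and a depth $T$. The edges from the successively coloured vertices to the current 3-colour vertices form a sequence of independent trials. If $N_2\le T/10$ at a node of depth $T$, the first $T(N-1.1T)$ trials contain at most $1.1T$ successes. Their mean is at least $3.8T$, so Chernoff's bound gives probability at most $e^{-1.3T}$. There are at most $3^T<e^{1.1T}$ addresses to consider, which proves the first assertion.

Apply this assertion with $\xi\varepsilon/160$ in place of $\varepsilon$. A node with $\varepsilon\le t\le0.01$ then has at most $\xi N_2/16$ three-way splits above it. Let $S$ consist of its coloured and 2-colour vertices, so that $|S|\le11N_2$. Join each vertex of $S$ to a neighbour coloured before it, when there is one. This gives at least $|S|-\xi N_2/16$ edges, each with a coloured end.

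Suppose more than $\xi N_2$ of the 2-colour vertices are not remote. By (G2), at least $\xi N_2/2$ of them are joined to another 2-colour vertex by an uncoloured path of length at most $2r+2$. Choose one such path for each. Every component of the union of these paths contains at least two 2-colour vertices. Adding the paths therefore increases the number of edges minus the number of vertices by at least $\xi N_2/4$.

We obtain a subgraph on at most $(2r+12)N_2$ vertices in which edges exceed vertices by at least $\xi N_2/8$. By (G1), $N_2/N$ is as small as we wish when $t_0$ is small. This contradicts (G3). ∎

Deeper in the tree we need information on forced steps. At a node, a *literal* is a pair $(v,i)$ where $v$ is a 2-colour vertex and $i$ is in its list. It *implies* $(u,j)$ if $u$ is a neighbour of $v$ with list $\{i,j\}$. The *cone* of a literal consists of all literals reached from it by implications, itself included. We shall use the following observation.

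> **(F)** Suppose the cone of $(v,i)$ stays within distance $R$ of $v$, and the ball of radius $R+1$ around $v$ is a tree. Then choosing $(v,i)$ colours exactly its cone, without contradiction.

Indeed, an implication that retraces an edge returns to the same literal, and each vertex next to the cone has only one neighbour in it.

Call a 2-colour vertex *bare* if it has no uncoloured neighbour.

**Lemma 3.** *There is an integer $K_0$ depending only on $\kappa$, and there is $\beta=\beta(c,\kappa,r)>0$, such that outside a negligible event every branch with at most $\beta N$ deviations has these properties.*

1. *It meets a contradiction before depth $0.36N$.*
2. *Its nodes with $t\ge0.01$ have $N_2\ge T/20$.*
3. *Each of its nodes with $t\ge t_0/2$ has at least $e^{-5}N_2/2$ bare vertices, and at most $\xi N_2$ vertices having a literal whose cone has more than $K_0$ literals.*

*Proof.* The number of relevant addresses is $e^{h(\beta)N}$, where $h(\beta)\to0$ as $\beta\to0$. For small $\beta$, Lemma 1 therefore applies to all of them. It gives
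$$n_2\ge1-t-e^{-ct}-2\eta .$$
For $\eta\le10^{-3}$ the right side is at least $0.025$ on $[0.01,0.4]$, which proves property 2.

At $t=(\ln c)/c<0.36$, inequality (1) gives $\rho\ge\frac23(c-\ln c-1)-7\eta$. Since $c>c_L$, this exceeds $1+\eta$ when $\eta$ is small. No contradiction-free stage has this depth, which proves property 1.

For property 3, Lemma 2 and property 2 allow us to restrict attention to nodes with $N_2\ge t_0N/40$. Fix an address and condition on the history up to such a node. The probability that a given cone exceeds $K_0$ is at most $o(1)$ plus the corresponding probability for the total size of a three-type Poisson branching process with mean matrix $M$.

This process is almost surely finite when $\rho\le1$, and the matrices concerned form a compact set. By Dini's theorem and continuity, there are $K_0$ and $\eta_0>0$, depending only on $\xi$, such that the branching-process probability is at most $\xi/10$ whenever $\rho\le1+\eta_0$. We take $\eta\le\eta_0$.

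Count the vertices whose two cones have size at most $K_0$ and contain only vertices of degree at most $D$ in the graph of 2-colour vertices. For large $D$, the expected count is at least $(1-\xi/2)N_2$. One edge changes it by at most $4(D+1)^{K_0}$, so (C2) applies. The number of bare vertices has mean at least $(e^{-5}-o(1))N_2$, and (C2) applies to it too. A union bound over nodes and addresses finishes the proof, after decreasing $\beta$ if necessary. ∎

## 3. Study of the Algorithm with Backtracking

### 3.1. The branch that leads to a solution

Suppose $G$ is colourable. Call a node, or a literal at a node, *extendable* if it is compatible with a proper colouring of $G$. The search ends on the branch that takes the first extendable child at every split. On the way, it exhausts the pruned subtree of every child passed over.

Given $G$, this branch is generated by successive draws of the heuristic. The randomness used below the rejected children is independent of these draws.

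By Lemma 3, the branch makes more than $\beta N$ deviations before depth $0.36N$. We call its initial part, up to the $\beta N$-th deviation, the *stem*. Lemma 3 applies to the nodes of the stem. Together with Lemma 2, it shows for any fixed $\varepsilon>0$ that
$$N_2\ge T/20\quad\text{at every node of the stem with }T\ge\varepsilon N. \tag{3}$$

Using (G1), choose constants $\tau,b'>0$ such that:

- any $2\tau N$ vertices have at most $\xi t_0N/40$ vertices within distance $K_0+1$;
- any $6b'N$ vertices have at most $\beta N/16$ vertices within distance 1.

Note that $\tau$ depends only on $\kappa$ and $r$, and that $b'\le\beta/96$. Put $b=\kappa\beta^2/2000$. Fix in advance a set $Z$ of $\min\{\tau,b',0.01\}N$ vertices.

### 3.2. Contradictions beyond the horizon

We now construct small subgraphs that the pruning test cannot refute. A *stub* is a half-edge of type 1 or 2. Define rooted trees with stubs, $H_h(l)$ for $l\in\{1,2,3\}$, as follows.

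- $H_0(1)$ is a stub of type 1.
- $H_0(3)$ is a vertex with one stub of each type, called a *base vertex*.
- $H_0(2)$ is a vertex with children $H_0(1)$ and $H_0(3)$.
- $H_{h+1}(l)$ is a vertex with children $H_h(l')$ and $H_h(l'')$, where $\{l,l',l''\}=\{1,2,3\}$.

Let $H$ consist of two copies of $H_{r+1}(1)$ whose roots are joined by a *central edge*.

A *pod* is a component of $G[Z]$ isomorphic to $H$, in which every vertex has as many neighbours outside $Z$ as it has stubs. These neighbours are its *anchors*. The isomorphism is fixed using only $G[Z]$ and the numbers of outside neighbours. The two anchors of a base vertex receive their types at random.

The expected number of pods is of order $N$, and one edge changes it by at most two. By (C2), there are at least $\zeta N$ pods outside a negligible event, for some $\zeta>0$. Each pod has three properties.

- **(P1)** If its type-1 anchors all have colour $j$ and its type-2 anchors all have colour $i\ne j$, it cannot be properly coloured. Name $j$ as 1 and $i$ as 2. By induction the root of $H_h(l)$ must have colour $l$, so the central edge is monochromatic.
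- **(P2)** Without the central edge, any colouring of the anchors extends to the pod. Colour each vertex after its two children.
- **(P3)** The ends of the central edge are at distance greater than $r$ from all base vertices and from all vertices outside the pod.

Along a branch, a pod is *closed* until the heuristic chooses one of its vertices or one of its type-1 anchors is coloured. No vertex of a closed pod is coloured. Its only 2-colour vertices are base vertices whose type-2 anchor is coloured. The only possible 2-colour neighbour of such a vertex is its type-1 anchor.

The *reduced graph* is $G$ with the closed pods deleted. Let $K$ be an integer, to be chosen later. A literal is *suspect* if at least one of the following holds in the reduced graph:

- its cone has more than $K$ literals;
- it is not compatible with any proper colouring extending the node.

The literal tried first at a split is judged after its pod, if it lies in one, has been opened.

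At a node with $N_2>0$, let $\pi(\ell)$ be the probability that literal $\ell$ is tried first. Let $\Lambda$ be the set of suspect literals on vertices outside $Z$ with $\pi(\ell)\ge\beta/(32N_2)$. Let $A_j$ be the set of 2-colour vertices that have $j$ in their list and whose other literal is in $\Lambda$. Thus $\sum_j|A_j|=|\Lambda|$.

A *guide* is a sequence in $\{0,1,2,3\}^N$. It defines a branch in the same way as an address, except at entries equal to 0. At such an entry we take the second child if the split is two-way and the literal tried first is suspect. Otherwise we take the first child. The point of this definition is that a guide never consults the closed pods.

**Lemma 4.** *There are $\gamma,a',\varepsilon_0>0$, independent of $K$, such that for each guide the following holds with probability at least $1-e^{-a'N}$. Let $x$ be a node of its branch with depth at most $0.4N$, and let $i\ne j$. Suppose that:*

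- *all nodes up to $x$ with $T\ge\varepsilon_0N$ have $N_2\ge T/20$;*
- *after depth $b'N$, at least $b'N$ vertices outside $Z$ have received colour $i$;*
- *$|A_j|\ge bN$ at $x$.*

*Then at least $\gamma N$ closed pods have all their type-2 anchors coloured $i$ and all their type-1 anchors in $A_j$.*

*Proof.* First reveal the whole graph except the identities of the anchors. When a vertex outside $Z$ is coloured, reveal which stubs end at it. When a pod is opened, reveal all its anchors. This information determines the lists, the reduced graph and the decisions of the guide.

Given the history, the unrevealed anchors are therefore independent and uniform among the uncoloured vertices outside $Z$. The only exception is that the two anchors of a base vertex are distinct. There are always at least $N/2$ vertices to choose from. We stop the process if the first hypothesis fails.

Number the type-2 stubs of $H$ from 1 to $d$. Let $X_s$ count the closed pods whose first $s$ type-2 anchors have colour $i$ and whose other anchors are uncoloured. Put $T_0=b'N$.

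At each step, a pod counted by $X_s$ has an unrevealed anchor coloured with probability $O(1/N)$. After depth $T_0$ we have $N_2\ge b'N/20$ at every node. So the probability that a split chooses a vertex of this pod is also $O(1/N)$. Let $C/N$ bound the sum of these two probabilities, where $C$ depends only on $H,\kappa,b'$.

Before depth $T_0$, a pod counted by $X_0$ has only 3-colour vertices, so it can be chosen only at a three-way split. There are at most $\varepsilon_0N$ such splits. Take $\varepsilon_0=\min\{b',e^{-C}\zeta/4\}$. By (C1),
$$X_0(T_0)\ge e^{-C}\zeta N/2$$
outside a negligible event.

Let $u(T)=1$ if the step at depth $T$ gives colour $i$ to a vertex outside $Z$, and $u(T)=0$ otherwise. This value is known before the stubs ending at that vertex are revealed. When $u(T)=1$, each pod counted by $X_{s-1}$ passes to $X_s$ with probability at least $1/N$.

Put $Y_s(T)=(1-C/N)^{-(T-T_0)}X_s(T)$ and $Y_{-1}=0$. The increments have bounded exponential moments. For any fixed $\delta>0$, (C1) therefore gives, outside a negligible event,
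$$Y_s(T)\ge Y_s(T_0)+\frac1N\sum_{T_0\le T'<T}u(T')\,Y_{s-1}(T')-\delta N$$
for all $s$ and $T$. Writing $I=\sum_{T_0\le T'<T}u(T')$, induction on $s$ yields
$$Y_s(T)\ge X_0(T_0)\binom Is N^{-s}-(s+1)\delta N .$$
At $x$ we have $I\ge b'N$. For small $\delta$, it follows that $X_d\ge\gamma'N$ for a constant $\gamma'>0$.

The set $A_j$ is determined by the revealed information. Each pod counted by $X_d$ independently has all its type-1 anchors in $A_j$ with probability at least $(b/2)^{|H|}$, where $|H|$ is the number of vertices of $H$. Chernoff's bound and a union bound over nodes and colours complete the proof. None of the constants involves $K$ or the guide. ∎

### 3.3. Existence of traps

Fix a large $K$ and a small $\varepsilon\le\min\{\varepsilon_0,\beta/16\}$ such that:

- the number of guides with at most $(1/K+3\varepsilon)N$ non-zero entries is at most $e^{a'N/2}$;
- any $512N/(\beta^2K)$ vertices have fewer than $\gamma N$ neighbours, as (G1) allows.

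Outside a negligible event, Lemma 4 holds for all these guides at once.

Consider a node of the stem with depth at least $\varepsilon N$. Its first child is a *trap* if:

- the literal tried first is neither extendable nor suspect;
- the ball of radius $K+1$ around the chosen vertex is a tree.

**Lemma 5.** *Outside a negligible event, if $G$ is colourable then the stem has at least $\varepsilon N$ traps.*

*Proof.* Suppose there are fewer. We first show that the stem follows one of the guides just counted. Non-zero entries are needed only in three situations.

- The depth is below $\varepsilon N$. By (3), this includes all three-way splits.
- The first literal is rejected although it is not suspect. Apart from traps, (G2) allows only $o(N)$ such nodes, since the vertices chosen along a branch are distinct.
- The first literal is accepted although it is suspect. Its cone then has more than $K$ literals, so more than $K$ vertices are coloured. This happens at most $N/K$ times.

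Thus Lemma 4 applies to the stem.

Next we find a node with many frozen vertices. Consider only the nodes of the stem with depth at least $\beta N/4$. They carry at least $3\beta N/4$ deviations. At most $|Z|\le\beta N/96$ of these occur at vertices of $Z$, and at most $\varepsilon N+o(N)$ concern literals that are not suspect. So at least $\beta N/2$ of these nodes try first a suspect literal outside $Z$.

At each node, the literals with $\pi(\ell)<\beta/(32N_2)$ have total probability at most $\beta/16$. Let $E\subseteq\Lambda$ consist of the extendable literals in $\Lambda$. A literal of $E$ that is tried first is accepted and colours more than $K$ vertices, so this happens at most $N/K$ times. Applying (C1), conditionally on $G$, gives
$$\sum\pi(\Lambda)\ge\beta N/4,\qquad \sum\pi(E)\le2N/K ,$$
where the sums run over the nodes under consideration.

At least $\beta N/8$ of these nodes have $\pi(\Lambda)\ge\beta/8$. One of them, say $x$, also has $\pi(E)\le16/(\beta K)$. At $x$, inequality (3) gives $N_2\ge\beta N/80$. The upper and lower bounds on $\pi$ then give
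$$|\Lambda|\ge\frac{\kappa\beta N_2}{8}\ge\frac{\kappa\beta^2N}{640},\qquad |E|\le\frac{512N}{\beta^2K}. \tag{4}$$
Hence $|A_j|\ge bN$ for some colour $j$.

Some colour $i\ne j$ is used on at least $3b'N$ vertices at $x$. To see this, note that each vertex of colour $j$ was either chosen at a three-way split or is adjacent to a vertex of another colour. If the other two colours were used on fewer than $6b'N$ vertices in all, the depth of $x$ would be at most $\varepsilon N+\beta N/16<\beta N/4$, which is false. Since $|Z|\le b'N$, colour $i$ meets the second hypothesis of Lemma 4.

We obtain $\gamma N$ disjoint pods whose type-2 anchors have colour $i$ and whose type-1 anchors lie in $A_j$. By (4) and the choice of $K$, one of these pods has no anchor carrying a literal of $E$. Its type-1 anchors therefore have colour $j$ in every proper colouring that extends $x$. By (P1), no such colouring exists. But $x$ lies on the stem, a contradiction. ∎

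### 3.4. Growth of the search tree below a trap

Let $y$ be a trap, with parent $x$. Let $G^-$ be $G$ without the central edges of the pods that were closed when the first literal at $x$ was judged.

This literal is not suspect, so its cone in the reduced graph has at most $K$ literals. Its cone in $G$ can contain in addition only base vertices adjacent to that cone, because these have no other 2-colour neighbour. By (F), $y$ is a node. It colours $o(N)$ more vertices than $x$, and within these pods it colours only base vertices.

The literal is also compatible with a proper colouring of the reduced graph. By (P2), this colouring extends to a proper colouring $\sigma$ of $G^-$. The forced steps leading to $y$ use no central edge, so $\sigma$ extends $y$. By (P3) we have:

> **(T)** Suppose a node is obtained from $y$ by colouring vertices outside $Z$, and extends to a proper colouring of $G^-$. Then it passes the pruning test.

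In particular $y$ passes. As $y$ is not extendable, the search explores its entire pruned subtree.

Put $q=\kappa e^{-5}/3$. We shall select a family of nodes in this subtree. Given the past, each selected node will have two selected children with probability at least $q$, and none with probability at most $q/4$.

**Traps near the root.** Suppose $x$ has depth less than $t_0N/2$. At each selected node, keep both children if the chosen vertex is remote, and neither otherwise. The selected nodes pass the pruning test, and each generation adds one to the depth. For $t_0N/3$ generations, Lemma 2 bounds the probability of keeping neither child by $\xi/\kappa\le q/4$.

To avoid conditioning on Lemma 2, give any selected node that violates its conclusion an independent fictitious progeny with the required law. Outside the negligible event of that lemma, there is no such node.

**Deeper traps.** Suppose $x$ has depth at least $t_0N/2$. Let $N_2\ge t_0N/40$ refer to $x$. Consider a descendant $x'$ of $y$ such that the set $W$ of vertices coloured since $x$ has size at most $\tau N$. Let $N_2'$ be its number of 2-colour vertices.

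Let $U$ be the set of vertices within distance $K_0+1$ of $W\cup Z$. The choice of $\tau$ gives $|U|\le\xi N_2$. The lists at $x$ and $x'$ differ only inside $U$, so $|N_2'-N_2|\le\xi N_2$.

Call a 2-colour vertex of $x'$ *good* if it is outside $U$, its ball of radius $K_0+1$ is a tree, and both its cones at $x$ have at most $K_0$ literals. These cones are the same at $x'$. By (F), choosing either colour leads to a node and colours at most $K_0$ vertices, none of them in $Z$. Lemma 3 and (G2) show that:

- at most $3\xi N_2\le4\xi N_2'$ of the 2-colour vertices of $x'$ are not good;
- at least $(e^{-5}/2-2\xi)N_2\ge e^{-5}N_2'/3$ are good and were bare at $x$.

If the chosen vertex is good and was bare at $x$, keep both children. If it is good but was not bare, keep the child that agrees with $\sigma$. Otherwise keep neither.

Every selected node agrees with $\sigma$ except at vertices that were bare at $x$. It thus extends to a proper colouring of $G^-$, and passes the pruning test by (T). The probability of keeping two children is at least $\kappa e^{-5}/3=q$. That of keeping none is at most $4\xi/\kappa\le q/4$. These estimates remain valid for $\tau N/(2K_0)$ generations.

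**Proof of the Theorem.** In both cases the selected nodes dominate a Galton–Watson process with offspring probabilities $q/4$, $1-5q/4$ and $q$ for 0, 1 and 2 children. This process has mean $1+3q/4$ and survival probability $3/4$. For large $g$, its $g$-th generation has at least $(1+q/2)^g$ members with probability at least $1/2$. Set
$$\omega=\min\Big\{\frac{t_0}{3},\frac{\tau}{2K_0}\Big\}\,\log_2\Big(1+\frac q2\Big).$$
This depends only on $\kappa$ and $r$.

Given $G$ and the stem, the subtrees of different traps use independent randomness. By Lemma 5 there are at least $\varepsilon N$ traps. The probability that all their selected families have fewer than $2^{\omega N}$ nodes is at most $2^{-\varepsilon N}$.

Collecting the negligible events, we find $a>0$ such that
$$\mathbb P\big(G\text{ is colourable and satisfies (G1)–(G3), and }Q<2^{\omega N}\big)\le e^{-2aN}.$$
Markov's inequality, applied to the conditional probability given $G$, completes the proof. ∎

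## 4. Summary and Discussion

We have shown that backtracking does not carry the Greedy-List algorithm past $c_L$ in subexponential time. On colourable random graphs with $c_L<c\le5$, the search is exponential for every $\kappa$-list heuristic and every fixed pruning horizon. This proves the exponential cost anticipated in [1]. It also shows that, within this class, breaking the colour symmetry cannot raise the threshold.

The exponent does not tend to zero as $c$ decreases to $c_L$. The picture of [1] suggests why. A single branch fails at $n_2=3/(2c)$, whereas the tree is predicted to keep growing until $n_2=3\ln2/c$. A contradiction created at the first point thus leaves room for a linear number of further splits. Our constant $\omega$ is small, and we have not determined the true size of the jump.

The result separates two uses of local information. Using the degrees of the vertices to *choose* the next split does help, and reaches $c=4.03$ [3]. Using an exact solution of any fixed neighbourhood of the coloured region to *reject* splits does not help.

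Several procedures lie outside the theorem. It does not cover a fixed order of the vertices, probing of all literals, backjumping or clause learning. The contradictions in our pods may have short proofs, and a procedure that learns from its failures might escape them. Whether such a procedure can colour random graphs in subexponential time just above $c_L$, while choosing its splits from the lists alone, remains open.
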